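# ON DYNAMIC KIEFER–WOLFOWITZ PROCEDURES WITH RESTARTS: AN EXACT VOLUME CRITERION FOR TRACKING A SLOWLY MOVING MINIMUM

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $M_n$ be unknown functions on $R^k$, observed with error, whose points of minimum obey $\theta_{n+1}=g_n(\theta_n)+v_n$. The maps $g_n$ are known and $\gamma_n$-Lipschitz, with $\gamma_n\ge1$. The vectors $\theta_1$ and $v_n$ are unknown, and $\|v_n\|\le\delta_n$ with $\delta_n$ known. Put $R_1=1$ and $R_{n+1}=\gamma_nR_n+\delta_n$. Sorour proved that the dynamic Kiefer–Wolfowitz procedure converges when $R_n$ is bounded, for a class of functions that may flatten at infinity.

Suppose that the motion is slow, in a sense that covers the cases where $\delta_n+\log\gamma_n$ is summable or is $o(1/\log n)$. We show that tracking with probability one over this class, with a bounded number of observations per step, is possible if and only if
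$$\sum_n R_n^{-k}=\infty .$$
When the series diverges, a procedure with restarts and two observations per step converges. It needs only minima that are uniformly well separated, near which the functions are uniformly controlled, and conditionally centred errors with a bounded conditional moment of some order $p>1$. When the series converges, every procedure fails, already for $g_n(x)=\gamma_nx$, $M_n(x)=-\exp(-\|x-\theta_n\|^2)$ and normal errors.

## 1. INTRODUCTION

Our subject is the estimation of the moving minimum of a regression function from noisy values of the function. Dupač [8], [9] adapted stochastic approximation, including the Kiefer–Wolfowitz (KW) procedure [11], to a nearly linear trend. Uosaki [18] and Sorour [15] treated roots that move by a law
$$\theta_{n+1}=g_n(\theta_n)+v_n , \tag{1.1}$$
with $g_n$ known and $v_n$ unknown. Sorour [16] took up the KW problem under (1.1). He assumed that the gradients $D_n$ of the regression functions $M_n$ satisfy
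$$\|D_n(x)\|\le A\|x-\theta_n\|+B,\qquad \inf_n\ \inf_{r<\|x-\theta_n\|<1/r}\langle x-\theta_n,D_n(x)\rangle>0\quad(0<r<1), \tag{1.2}$$
and that $g_n$ is $\gamma_n$-Lipschitz, with
$$\sum_n(\gamma_n^2-1)^+<\infty,\qquad \sum_n\|v_n\|<\infty . \tag{1.3}$$
Under these and some auxiliary conditions, his Theorem 4.1 gives $\|X_n-\theta_n\|\to0$ with probability one.

In other work, Chen and Uosaki [6] removed growth restrictions in the dynamic root problem by means of expanding truncations, and Ruppert [14] treated trends that are functions of known covariates. Tracking bounds for non-summable drift are available under a restoring force proportional to the error, for example under strong convexity; see Belitser and Serra [4], Cutler, Drusvyatskiy and Harchaoui [7], and Khodadadian [10]. For nonconvex time-varying functions, Robert and Bianchin [13] bound the gradient along the iterates. To our knowledge, it has not been determined how much motion can be allowed under (1.2) alone. In that class, observations far from $\theta_n$ may carry almost no information about it.

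We determine this for slow motions. Let $\gamma_n\ge1$ and $\|v_n\|\le\delta_n$, and define
$$R_1=1,\qquad R_{n+1}=\gamma_nR_n+\delta_n . \tag{1.4}$$
Up to a constant, $R_n^k$ is the volume of a ball that contains the possible positions of $\theta_n$. Condition (1.3) corresponds to bounded $R_n$, and the usual recursion cannot go beyond this (Proposition 5.4). For the best procedure the exact condition is $\sum R_n^{-k}=\infty$ (Theorems 4.1 and 5.1). Two consequences, for a bounded number of observations per step, are the following.

* If $\gamma_n=1$, a drift of size $n^{-\mu}$, $\mu>0$, can be tracked exactly when $\mu\ge1-1/k$. Condition (1.3) requires $\mu>1$.
* Dupač's trend $g_n(x)=(1+1/n)x$ can be tracked over the class (1.2) when $k=1$. It cannot when $k\ge2$, even if $v_n=0$.

One version of our procedure needs neither differentiability nor the absence of other local minima. We do not obtain rates of convergence, and the procedure never stops making exploratory observations.

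Several ingredients are borrowed. Yakowitz [20] combined KW steps with random search for a fixed function. Truncating the observations is a device of robust stochastic approximation [12]. Our rule for discarding candidates is a variant of the gambler's ruin rule of Chen and Frazier [5] and of the budget argument of Assadi and Wang [1], both designed for finitely many fixed alternatives. It saves the factor $\log n$ that a separate reliable test of each candidate would cost. The comparison with pure noise in Theorem 5.1 is a standard method for bandit lower bounds [2].

Sections 2 and 3 contain the procedure and the conditions. Convergence is proved in Section 4 and necessity in Section 5.

## 2. DESCRIPTION OF THE PROCEDURE

We write $B(x,r)$ for the closed Euclidean ball, $e_1,\dots,e_k$ for the coordinate vectors, and $[y]_b=\max(-b,\min(y,b))$. The Borel functions $M_n:R^k\to R$ and their points of minimum $\theta_n$ are non-random, and (1.1) holds. Put $o_1=0$ and $o_{n+1}=g_n(o_n)$.

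At step $n$ we observe $M_{n+1}$ at two points $x,x'$ and use only the difference
$$Y_n(x,x')=M_{n+1}(x)-M_{n+1}(x')+d_n .$$
Let $\mathcal F_n$ be the σ-field of everything that precedes step $n$, and let $\mathcal F_n'$ include also the choice of the two points. We assume throughout Section 4 that, for some unknown constants $p\in(1,2]$ and $\sigma$,
$$E(d_n\mid\mathcal F_n')=0,\qquad E(|d_n|^p\mid\mathcal F_n')\le\sigma^p . \tag{2.1}$$
Each random draw below uses fresh independent randomization.

The tuning consists of three non-random sequences.

* Integers $1=s_1<s_2<\cdots$ divide the steps into *blocks* $I_j=\{s_j,\dots,s_{j+1}-1\}$ of lengths $L_j$.
* Positive integers $b_j$ are the truncation levels in these blocks.
* Positive integers $h_m$ define $t_0=1$ and $t_m=t_{m-1}+3h_m$. The steps $t_{m-1}\le n<t_m$ form the $m$th *match*.

We run two sequences, the estimate $X_n$ and a challenger $Z_n$, from arbitrary initial values. The letter $U$ stands for either of them. Step $n$ forms the prediction $U_n^*=g_n(U_n)$ and corrects it to a provisional value $\tilde U_{n+1}$. We set $U_{n+1}=\tilde U_{n+1}$ unless $U$ is restarted at time $n+1$. The steps $n\equiv0\pmod 3$ are the *turns* of $X$, the steps $n\equiv1$ are the turns of $Z$, and the steps $n\equiv2$ are *comparisons*.

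One of the following two correction rules is used throughout.

**KW rule.** For $n\in I_j$ let $a_n=1/(b_j^3L_j)$ and $c_n=1/\log(b_j+2)$. At a turn of $U$, draw $e$ uniformly from $e_1,\dots,e_k$ and put
$$\tilde U_{n+1}=U_n^*-a_nF_n,\qquad F_n=\frac{[Y_n(U_n^*+c_ne,\;U_n^*-c_ne)]_{b_j}}{2c_n}\,e . \tag{2.2}$$
At the other steps take $F_n=0$. Note that $c_n<1$ and $\|F_n\|\le b_j^2$.

**Lattice rule.** Let $\Lambda_j=b_j^{-1}\mathbb Z^k\cap B(0,4)$, so that $|\Lambda_j|\le(9b_j)^k$. Within the block $I_j$ define paths
$$x_{s_j}(u)=U_{s_j}+u,\qquad x_{n+1}(u)=g_n(x_n(u))\qquad(u\in\Lambda_j,\ n\in I_j).$$
At each turn $n\in I_j$ of $U$, draw $u_n$ uniformly from $\Lambda_j$ and observe $Y_n=Y_n(x_{n+1}(u_n),x_{n+1}(0))$. Let
$$S(u)=\sum_n 1\{u_n=u\}[Y_n]_{b_j},$$
the sum being over these turns. Let $\hat u$ minimize $S$, with ties broken in a fixed order. If $U$ was not restarted strictly between the times $s_j$ and $s_{j+1}$, then at the last step $n$ of the block put
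$$\tilde U_{n+1}=U_n^*+b_j^{-3}\big(x_{n+1}(\hat u)-U_n^*\big). \tag{2.3}$$
In this case $U_n^*=x_{n+1}(0)$. In all other cases put $\tilde U_{n+1}=U_n^*$.

**Restarts.** At a comparison we observe $Y_n(X_n^*,Z_n^*)$. The challenger $Z$ wins match $m$ if the sum of its $h_m$ comparison observations is positive and $\|X_n^*-Z_n^*\|\ge1$ at each of these comparisons. Otherwise $X$ wins.

Each sequence has a *capital*, initially 1. The winner of a match gains 1 and the loser pays 2. If the loser's capital is then at most 0, the loser is *restarted* at time $t_m$. Its capital is reset to 1, and its value at time $t_m$ is drawn from the equal mixture of the uniform distributions on
$$B(\tilde X_{t_m},4),\qquad B(\tilde Z_{t_m},4),\qquad B(o_{t_m},\,h_mR_{t_m}). \tag{2.4}$$
This draw is included in $\mathcal F_{t_m}$.

## 3. CONDITIONS

### Conditions on the regression functions

Put
$$\overline\omega(r)=\sup_n\sup_{\|x-\theta_n\|\le r}\big(M_n(x)-M_n(\theta_n)\big),\qquad \underline\omega(r)=\inf_n\inf_{\|x-\theta_n\|\ge r}\big(M_n(x)-M_n(\theta_n)\big).$$

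**M1:** For every $r>0$ we have $\overline\omega(r)<\infty$ and $\underline\omega(r)>0$. Also $\overline\omega(r)\to0$ as $r\to0$.

**M2** (for the KW rule only)**:** The $M_n$ are differentiable, the functions $y\mapsto D_n(\theta_n+y)$ are uniformly equicontinuous on $B(0,5)$, and
$$\inf_n\inf_{r\le\|y\|\le4}\langle y,D_n(\theta_n+y)\rangle>0\qquad(0<r<4).$$

### Conditions on the motion

Call a sequence $\varepsilon_n\ge0$ **slow** if the following holds for all $\eta,c>0$. Every family of disjoint finite intervals $J$ of positive integers, each with $\sum_{n\in J}\varepsilon_n\ge\eta$, satisfies
$$\sum_J e^{-c|J|}<\infty .$$
A summable sequence is slow, because such a family is then finite. A sequence that is $o(1/\log n)$ is slow, because the $i$th interval from the left then has $|J_i|/\log i\to\infty$. A sum of two slow sequences is slow, because on each $J$ one of them contributes at least $\eta/2$.

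**G1:** $\|g_n(x)-g_n(y)\|\le\gamma_n\|x-y\|$ for all $x,y$, with known $\gamma_n\ge1$.

**G2:** $\sum_n(\|v_n\|-K\delta_n)^+<\infty$, with known $\delta_n\ge0$ and some unknown $K\ge1$.

**G3:** The sequence $\varepsilon_n=\delta_n+\log\gamma_n$ is slow.

**G4:** $\sum_nR_n^{-k}=\infty$, where $R_n$ is given by (1.4).

**Remark.** The setting of [16] is a special case. Under (1.2) we have $\overline\omega(r)\le(Ar+B)r$. Also $M_n$ increases along each ray from $\theta_n$, with a derivative uniformly bounded away from zero between the distances $r/2$ and $r$. Hence M1 holds. If the Hessians are uniformly bounded, M2 holds too. Under (1.3), replace $\gamma_n$ by $\max(\gamma_n,1)$ and take $\delta_n=0$. Then $\varepsilon_n$ is summable and $R_n$ is bounded, so G1–G4 hold.

### Conditions on the tuning sequences

Write $\varepsilon(J)=\sum_{n\in J}\varepsilon_n$.

**A1:** $b_j\to\infty$, $\ \sum_j b_j^{-3}=\infty$, $\ b_j^3\varepsilon(I_j)\to0$, and $\sum_jb_j^i\exp(-L_j/b_j^i)<\infty$ for every integer $i\ge1$.

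**A2:** $h_m$ is nondecreasing, $h_m\to\infty$, and $\sum_m(h_mR_{t_m})^{-k}=\infty$.

**Lemma 3.1.** Under G3 and G4 there are tuning sequences that satisfy A1 and A2 and depend only on $k$, $(\gamma_n)$ and $(\delta_n)$.

**Proof.** Applying G3 to single points shows that $\varepsilon_n\to0$. For each $l\ge1$ there is an $n_l$ such that every family of disjoint intervals in $[n_l,\infty)$ with $\varepsilon(J)\ge1/l$ has $\sum e^{-|J|/l}\le2^{-l}$. Otherwise finite families with sum above $2^{-l}$ would exist arbitrarily far out, and joining infinitely many of them would contradict G3. Take $n_l$ strictly increasing.

Let the integers below $n_1$ be blocks of length one. End a block that starts at $s\in[n_l,n_{l+1})$ as soon as its $\varepsilon$-sum reaches $1/l$ or its length reaches $s$. Then $\varepsilon(I_j)\to0$.

Moreover $\sum_je^{-cL_j}<\infty$ for every $c>0$. The blocks ended by length contribute at most $\sum_se^{-cs}$. The other blocks with $l\ge1/c$ contribute at most $\sum_l2^{-l}$. Only finitely many blocks remain.

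Now choose strictly increasing $j_l\ge l^3$ such that $\varepsilon(I_j)\le l^{-4}$ for $j\ge j_l$ and
$$l^l\sum_{j\ge j_l}\exp(-L_j/l^l)\le2^{-l}.$$
Put $b_j=l$ for $j_l\le j<j_{l+1}$, and $b_j=1$ for $j<j_1$. Then $b_j^3\le j$, and A1 follows.

Since $R_n$ is nondecreasing, G4 gives $\sum_iR_{t+3hi}^{-k}=\infty$ for all fixed positive integers $t,h$. Start with $h=1$. Keep $h_m=h$ until the terms $(h_mR_{t_m})^{-k}$ of this stage add up to at least 1, then increase $h$ by one and repeat. This gives A2. ∎

## 4. ASYMPTOTIC CONVERGENCE

**Theorem 4.1.** Assume (2.1), M1 and G1–G4, and choose the tuning sequences to satisfy A1 and A2. Use the lattice rule or, if M2 also holds, either rule. Then with probability one $X$ is restarted only finitely often and
$$\lim_{n\to\infty}\|X_n-\theta_n\|=0 .$$

We use four standard facts; see [19] for (T1), (T3), (T4) and [3] for (T2). The first two are also used conditionally on an initial σ-field.

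* **(T1)** A sum of at most $L$ martingale differences, each bounded by $b$ in absolute value, is at most $-x$, where $x>0$, with probability at most $\exp(-x^2/(2Lb^2))$.
* **(T2)** Martingale differences satisfy $E|\sum d_n|^p\le2\sum E|d_n|^p$ for $1\le p\le2$.
* **(T3)** $P(A\mid\mathcal F_n)\to1_A$ almost surely for $A\in\mathcal F_\infty$.
* **(T4)** If $(\mathcal G_m)$ is a filtration and $A_m\in\mathcal G_{m+1}$, then infinitely many $A_m$ occur almost surely on $\{\sum P(A_m\mid\mathcal G_m)=\infty\}$.

The *error* of $U_n$ or $x_n(u)$ is its distance from $\theta_n$. The error of $U_n^*$ or $\tilde U_{n+1}$ is its distance from $\theta_{n+1}$. By G1,
$$\|g_n(x)-\theta_{n+1}\|\le\gamma_n\|x-\theta_n\|+\|v_n\|. \tag{4.1}$$
Put $\nu_j=\sum_{n\in I_j}(\log\gamma_n+\|v_n\|)$. By G2, $\nu_j$ is at most $K\varepsilon(I_j)$ plus a summable term. So A1 gives $\nu_j\to0$ and
$$\sum_j(\nu_j-\eta b_j^{-3})^+<\infty\qquad\text{for every }\eta>0. \tag{4.2}$$
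Under either rule, the corrections of $U$ in $I_j$ have total length at most $\ell_j=b_j^{-1}+4b_j^{-3}e^{\nu_j}$, which tends to 0. Put $\beta_j=e^{\nu_j}(3+\nu_j+\ell_j)-3$, so that $\beta_j\to0$. Iterating (4.1) gives the following deterministic fact.

**(F)** Suppose that $U_n$ or $U_n^*$, with $n\in I_j$, has error $\rho\le3$. Then the later errors of $U$ are at most $\rho+\beta_j$, up to and including the provisional value at the next restart or at time $s_{j+1}$, whichever comes first. The same bound holds along each path $x_n(u)$ up to time $s_{j+1}$.

The first lemma shows that a complete block brings a nearby sequence closer.

**Lemma 4.2.** For each $r\in(0,2]$ there are $\kappa>0$ and a summable non-random sequence $\pi_j\ge0$ with the following property. Let $A_j(r)$ be the event that, for $U=X$ or for $U=Z$,

* the error $\rho$ of $U_{s_j}$ lies in $[r,3]$,
* $U$ is not restarted strictly between $s_j$ and $s_{j+1}$, and
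* the error $\rho'$ of $\tilde U_{s_{j+1}}$ satisfies $\rho'^2>\rho^2-\kappa b_j^{-3}+\pi_j$.

Then $P(A_j(r)\mid\mathcal F_{s_j})\le\pi_j$.

**Proof.** It is enough to treat one sequence $U$ and large $j$, since we may take $\pi_j=1$ for finitely many $j$. Write $b=b_j$ and $L=L_j$. The positive constants $c,C$ do not depend on $j$. By A1, $L/b\to\infty$, so $U$ has at least $L/4$ turns in the block.

We show that, outside an event whose conditional probability has a summable non-random bound, the first two properties imply
$$\rho'^2\le\rho^2-2\kappa b^{-3}+C\nu_j . \tag{4.3}$$
The lemma then follows by including in $\pi_j$ the term $(C\nu_j-\kappa b_j^{-3})^+$, which is summable by (4.2).

For $\mathcal F_n'$-measurable $y$ with $|y|\le b/2$, (2.1) gives
$$\big|E([y+d_n]_b\mid\mathcal F_n')-y\big|\le E\big(|d_n|1\{|d_n|>b/2\}\mid\mathcal F_n'\big)\le\sigma^p(b/2)^{1-p}. \tag{4.4}$$

*KW rule.* Put $y_n=U_n^*-\theta_{n+1}$. Let $\chi_n$ be the indicator that $n$ is a turn of $U$ and $r/4\le\|y_n\|\le4$. When $\chi_n=1$, both observation points lie in $B(\theta_{n+1},5)$, so the difference of the two function values is at most $\overline\omega(5)$ in absolute value. The mean value theorem, M2, (4.4) and $b^{1-p}/c_n\to0$ give
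$$E(F_n\mid\mathcal F_n)=k^{-1}D_{n+1}(U_n^*)+o(1),$$
uniformly as $j\to\infty$. By M2 there is therefore a $\lambda=\lambda(r)>0$ with $E(\langle y_n,F_n\rangle\mid\mathcal F_n)\ge\lambda$ when $\chi_n=1$.

We have $|\chi_n\langle y_n,F_n\rangle|\le4b^2$. By (T1), outside an event of conditional probability at most $\exp(-cL/b^4)$,
$$\sum_{n\in I_j}\chi_n\langle y_n,F_n\rangle\ge\lambda\sum_{n\in I_j}\chi_n-\lambda L/8 . \tag{4.5}$$
These probability bounds are summable by A1.

Assume the first two properties and (4.5). By (F), $\|y_n\|\le4$ throughout the block. If $\|y_n\|<r/4$ for some $n\in I_j$, then (F) gives $\rho'\le r/2$, and (4.3) holds for large $j$. Otherwise $\chi_n=1$ at every turn, so $\sum\langle y_n,F_n\rangle\ge\lambda L/8$. From (2.2) and (4.1),
$$\|\tilde U_{n+1}-\theta_{n+1}\|^2\le\|U_n-\theta_n\|^2+C(\log\gamma_n+\|v_n\|)-2a_n\langle y_n,F_n\rangle+a_n^2b^4 .$$
Summing over the block gives
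$$\rho'^2\le\rho^2+C\nu_j-\tfrac14\lambda b^{-3}+b^{-2}L^{-1}.$$
Since $L/b\to\infty$, this is (4.3) with $\kappa=\lambda/16$.

*Lattice rule.* Condition on $\mathcal F_{s_j}$, with $\rho\in[r,3]$. All the paths are then fixed, and their errors are at most $e^{\nu_j}(7+\nu_j)\le8$. Put $\lambda=\underline\omega(r/4)/2$, and choose $r'>0$ with $\overline\omega(r')\le\lambda$.

Some $u^0\in\Lambda_j$ has initial error at most $\sqrt k/b$. By (F), its path has error at most $r'$ throughout the block. Call $u$ *bad* if the final error of its path exceeds $r/2$. By (F), a bad path has error at least $r/4$ throughout. Thus for bad $u$,
$$M_{n+1}(x_{n+1}(u))-M_{n+1}(x_{n+1}(u^0))\ge\lambda\qquad(n\in I_j).$$
At each turn, the increment of $S(u)-S(u^0)$ is bounded by $b$. By (4.4) and $\overline\omega(8)<\infty$, its conditional mean is at least $\lambda/(2|\Lambda_j|)$. By (T1) and a union bound, $\hat u$ is bad with probability at most
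$$(9b)^k\exp(-cL/b^{2k+2}),$$
which is summable by A1.

If $\hat u$ is not bad and there is no restart, (2.3) and (4.1) give
$$\rho'\le(1-b^{-3})(\rho+C\nu_j)+b^{-3}r/2\le(1-b^{-3}/2)\rho+C\nu_j .$$
Squaring gives (4.3) with $\kappa=r^2/4$. ∎

Let $H_N(r)$ be the event that no $A_j(r)$ with $s_j\ge N$ occurs. Then
$$P(H_N(r)\mid\mathcal F_N)\ge1-\sum_{s_j\ge N}\pi_j , \tag{4.6}$$
and almost surely $H_N(r)$ holds for all large $N$.

**Lemma 4.3.** (i) For each $r\in(0,2]$ there is a non-random $N_0$ with the following property. If $N\ge N_0$, $H_N(r)$ holds and $U_N$ has error at most $r$, then all later errors of $U$ are at most $3r/2$, up to and including the provisional value at its first restart after time $N$, if there is one.

(ii) Almost surely, if $U$ is restarted finitely often and $\|U_n-\theta_n\|\le2$ infinitely often, then $\|U_n-\theta_n\|\to0$.

**Proof.** (i) Let $\beta$ be the supremum of $\beta_j$ over the blocks that meet $[N,\infty)$. For large $N$,
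$$\beta\le r/4,\qquad(r+\beta)^2+\sum_{s_j\ge N}\pi_j\le(5r/4)^2 .$$
Call $N$, and the times $s_j>N$ before the next restart, *checkpoints*. We show by induction that the error at each checkpoint is at most $5r/4$.

Given a checkpoint after $N$, take the last earlier one with error at most $r$. By (F), its successor has error at most $r+\beta$. Each further block up to the given checkpoint starts with error in $[r,5r/4]\subset[r,3]$. On $H_N(r)$ it therefore adds at most $\pi_j$ to the squared error. This completes the induction. From a checkpoint to the next checkpoint or restart, (F) adds at most $r/4$.

(ii) Work on the almost sure event that, for every rational $r\in(0,2]$, $H_N(r)$ holds for all large $N$. By (i) with $r=2$, the errors are eventually at most 3. Fix a rational $r$. If the error of $U_{s_j}$ were at least $r$ for all large $j$, its square would change by at most $-\kappa b_j^{-3}+\pi_j$ in each late block. This is impossible because $\sum b_j^{-3}=\infty$. So the error is below $r$ at arbitrarily late times, and (i) gives $\limsup\|U_n-\theta_n\|\le3r/2$. ∎

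**Proof of Theorem 4.1.** Put $\Delta=\underline\omega(1/2)/2$, and fix $r\in(0,1/3]$ with $\overline\omega(3r/2)\le\Delta$. Then
$$M_n(x')-M_n(x)\ge\Delta\quad\text{if }\|x-\theta_n\|\le3r/2\text{ and }\|x'-\theta_n\|\ge1/2. \tag{4.7}$$
Let $\mathcal C_U$ be the event that $U$ is restarted finitely often and $\|U_n-\theta_n\|\to0$. We must show that $P(\mathcal C_X)=1$.

*Step 1. Almost surely, infinitely many restarts land within distance $r$ of the minimum.*

The total capital starts at 2 and falls by 1 in each match. A restart raises it by at most 2, and it is at least 2 at the beginning of every match. Hence the first $m$ matches produce at least $m/2$ restarts. So the $i$th restart follows a match $m_i\le2i$.

Induction from (4.1) and (1.4) gives $\|\theta_n-o_n\|\le K'R_n$, where
$$K'=K+\|\theta_1\|+\sum_n(\|v_n\|-K\delta_n)^+ .$$
Since $h_m\to\infty$, the third ball in (2.4) contains $B(\theta_{t_m},r)$ for large $m$. Given everything before the draw, a restart at time $t_m$ therefore lands in $B(\theta_{t_m},r)$ with probability at least $r^kW_m/3$, where $W_m=(h_mR_{t_m})^{-k}$. The sequence $W_m$ is nonincreasing, so by A2
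$$\sum_iW_{m_i}\ge\sum_iW_{2i}=\infty .$$
The assertion follows from (T4).

*Step 2. Control of the noise in the matches.*

Call match $l$ *quiet* if the sum of $d_n$ over its comparisons is less than $\Delta h_l$ in absolute value. By (T2), the conditional probability given $\mathcal F_{t_{l-1}}$ that it is not quiet is at most $2\sigma^p\Delta^{-p}h_l^{1-p}$. This is at most $1/32$ for large $l$.

Put $\zeta_l=1$ if match $l$ is quiet and $\zeta_l=-2$ otherwise. For large $l$,
$$E(4^{-\zeta_l}\mid\mathcal F_{t_{l-1}})\le\tfrac14+\tfrac{16}{32}<1 .$$
Let $Q_m$ be the event that $\zeta_{m+1}+\dots+\zeta_l\ge0$ for all $l>m$. For large $m$, the maximal inequality for the nonnegative supermartingale $4^{-(\zeta_{m+1}+\dots+\zeta_l)}$ gives $P(Q_m\mid\mathcal F_{t_m})\ge3/4$. With (4.6), the event $G_m=Q_m\cap H_{t_m}(r)$ satisfies
$$P(G_m\mid\mathcal F_{t_m})\ge\tfrac12 \tag{4.8}$$
for all $m$ beyond a non-random index.

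*Step 3. Almost surely outside $\mathcal C_X$,*

**(a)** *$\|X_{t_m}-\theta_{t_m}\|\le r$ for only finitely many $m$.*

Let $m$ be large, and suppose that $\|X_{t_m}-\theta_{t_m}\|\le r$ and $G_m$ holds. By Lemma 4.3(i), $X_n^*$ has error at most $3r/2\le1/2$ until the next restart of $X$.

During this time $X$ wins every quiet match. If $\|X_n^*-Z_n^*\|<1$ at some comparison, it wins by definition. Otherwise $Z_n^*$ has error at least $1/2$ at every comparison, and (4.7) makes the observed sum negative.

The change in the capital of $X$ in match $l$ is therefore at least $\zeta_l$. On $Q_m$ its capital stays at least 1, so $X$ is never restarted again. By Lemma 4.3(ii), $\mathcal C_X$ holds, apart from a null set. Thus (4.8) gives $P(\mathcal C_X\mid\mathcal F_{t_m})\ge1/2$ on $\{\|X_{t_m}-\theta_{t_m}\|\le r\}$. Now (T3) gives (a).

*Step 4. Almost surely outside $\mathcal C_X$,*

**(b)** *there are only finitely many restarts of $X$ at which $\tilde X$ or $\tilde Z$ has error at most 3;*

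**(c)** *$X_n^*$ has error greater than $3/2$ for all large $n$.*

At a restart of the kind in (b), one of the first two balls in (2.4) contains $B(\theta_{t_m},r)$. The new value of $X$ then has error at most $r$ with conditional probability at least $(r/4)^k/3$. So (b) follows from (a) and (T4).

Suppose that (b) holds and (c) fails. The corrections tend to zero, so $\tilde X_N$ has error at most 2 for infinitely many $N$. By (b), $X_N=\tilde X_N$ for all large such $N$. By Lemma 4.3(i) with radius 2, the first restart of $X$ after a large such $N$ would be of the kind in (b). Hence $X$ is restarted finitely often, and Lemma 4.3(ii) gives $\mathcal C_X$. This proves (c).

*Step 5. Conclusion.*

Let $V_N$ be the event that $X_n^*$ has error at most $3/2$ for some $n\ge N$. Let $m$ be large, with $t_m\ge N$. Suppose that $\|Z_{t_m}-\theta_{t_m}\|\le r$, that $G_m$ holds and that $V_N$ does not.

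Until the next restart of $Z$, the error of $Z_n^*$ is at most $3r/2\le1/2$, so $\|X_n^*-Z_n^*\|\ge1$. By (4.7), $Z$ wins every quiet match. As in Step 3, $Z$ is never restarted again and $\mathcal C_Z$ holds. Therefore
$$P(\mathcal C_Z\cup V_N\mid\mathcal F_{t_m})\ge\tfrac12\quad\text{on }\{\|Z_{t_m}-\theta_{t_m}\|\le r\}.$$
By Step 1 and (a), almost surely outside $\mathcal C_X$ the last event occurs for infinitely many $m$. By (T3), $\mathcal C_Z\cup V_N$ then holds for every $N$, and by (c), $\mathcal C_Z$ holds.

But there are infinitely many restarts. On $\mathcal C_Z$, all but finitely many of them are restarts of $X$ at which $\tilde Z$ has error at most 3. This contradicts (b). Hence $P(\mathcal C_X)=1$. ∎

## 5. NECESSITY OF THE CONDITIONS

In this section a *procedure* is any measurable, possibly randomized, rule that takes $q_n\ge1$ observations of $M_{n+1}$ at step $n$ and then gives an estimate $X_{n+1}$. The numbers $q_n$ are non-random. Each observation point may depend on all earlier observations. A trajectory is *admissible* if it satisfies (1.1) with $\|v_n\|\le\delta_n$ for all $n$; its initial point is arbitrary. As before, $\gamma_n\ge1$.

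For the lower bounds we use the model
$$g_n(x)=\gamma_nx,\qquad M_n(x)=-\varphi(x-\theta_n),\qquad\text{independent }N(0,1)\text{ errors}. \tag{5.1}$$
The procedure may know the Borel function $\varphi$. The choice $\varphi(x)=\exp(-\|x\|^2)$ is square integrable and Lipschitz, and it satisfies (1.2), M1 and M2.

**Theorem 5.1.** In the model (5.1), let $\int\varphi^2<\infty$ and $\sum_nq_nR_{n+1}^{-k}<\infty$. For every procedure and every $\eta>0$ there is an admissible trajectory with
$$P(\|X_n-\theta_n\|\to\infty)\ge1-\eta .$$

**Proof.** Take $\rho_1\ge1$ and put $\rho_{n+1}=\gamma_n\rho_n+\delta_n$. Then $\rho_n\ge\max(\rho_1,R_n)$. By dominated convergence,
$$\Sigma=\sum_nq_n\rho_{n+1}^{-k}\to0\qquad\text{as }\rho_1\to\infty .$$
For $u\in B(0,1)$ the trajectory $\theta_n=\rho_nu$ is admissible, with $v_n=\delta_nu$. Let $P_u$ be the law of the whole record of the procedure along this trajectory. Let $P_*$ be its law when the observations are pure $N(0,1)$ noise. Write $\operatorname{av}$ for the average over $u\in B(0,1)$, and $V$ for the volume of this ball.

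Let $x_{ni}$ be the observation points. The chain rule for the Kullback–Leibler divergence, applied to finitely many steps and followed by a passage to the limit, gives
$$\mathrm{KL}(P_*\|P_u)=\frac12E_*\sum_n\sum_{i\le q_n}\varphi(x_{ni}-\rho_{n+1}u)^2 .$$
The law $P_*$ does not depend on $u$. Hence by Fubini's theorem
$$\operatorname{av}\mathrm{KL}(P_*\|P_u)\le\frac{\Sigma}{2V}\int\varphi^2 .$$
Choose $\rho_1$ so large that $\mathrm{KL}(P_*\|P_u)\le2\eta^2$ on a set of $u$ of positive measure.

For every integer $T\ge1$, Fubini's theorem also gives
$$\operatorname{av}\sum_nP_*(\|X_{n+1}-\rho_{n+1}u\|\le T)\le T^k\Sigma<\infty .$$
By the Borel–Cantelli lemma, $P_*(\|X_n-\rho_nu\|\to\infty)=1$ for almost every $u$. Choose a $u$ with both properties. Pinsker's inequality $|P(A)-Q(A)|\le(\mathrm{KL}(P\|Q)/2)^{1/2}$ (see [17]) completes the proof. ∎

Theorem 5.1 does not use G3. A standard two-point argument shows that the part of G3 concerning $\delta_n$ cannot be omitted either.

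**Proposition 5.2.** In the model (5.1), let $\varphi$ be Lipschitz, let $q_n\le q$, and suppose that $(\delta_n)$ is not slow. For every procedure there is an admissible trajectory with $P(\|X_n-\theta_n\|\to0)=0$.

**Proof.** There are $\eta,c>0$ and successive disjoint intervals $J_i$ with $\sum_{n\in J_i}\delta_n\ge\eta$ and $\sum_ie^{-c|J_i|}=\infty$. Decrease $\eta$ so that $2q\eta^2\operatorname{Lip}(\varphi)^2\le c$.

Put $n_i=1+\max J_i$. Choose $\alpha_i\in(0,1]$ so that the solution of $z_{n+1}=\gamma_nz_n+\alpha_i\delta_n$, started from 0 at time $\min J_i$, equals $\eta$ at time $n_i$. Let $\xi_i$ be independent fair signs. Take $\theta_1=0$, $v_n=\xi_i\alpha_i\delta_ne_1$ on $J_i$, and $v_n=0$ elsewhere.

Condition on the earlier signs and on the record before $J_i$. The two values of $\xi_i$ give trajectories that are at most $2\eta$ apart up to time $n_i$, and exactly $2\eta$ apart at that time. The two laws of the record during $J_i$ have divergence at most $c|J_i|$. By the inequality $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (see [17]), the event $\|X_{n_i}-\theta_{n_i}\|\ge\eta$ has conditional probability at least $\frac14e^{-c|J_i|}$.

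By (T4), infinitely many of these events occur almost surely. By Fubini's theorem the same is true for some fixed sequence of signs. ∎

Call $(\gamma_n,\delta_n)$ **trackable** if, for every sequence $g_n$ satisfying G1, there is a single procedure with $\|X_n-\theta_n\|\to0$ almost surely for

* all admissible trajectories,
* all $M_n$ satisfying M1, and
* all conditionally centred errors with a uniformly bounded conditional moment of some order $p>1$.

**Corollary 5.3.** (i) Let $q_n=q\ge2$, and let $(\log\gamma_n)$ be slow. Then $(\gamma_n,\delta_n)$ is trackable if and only if $(\delta_n)$ is slow and $\sum_nR_n^{-k}=\infty$.

(ii) Let $q_n\ge2$ be arbitrary, and assume G3. Then $(\gamma_n,\delta_n)$ is trackable if and only if $\sum_nq_nR_{n+1}^{-k}=\infty$.

Both statements remain true if M1 is replaced by (1.2), or by the single shape $M_n(x)=-\exp(-\|x-\theta_n\|^2)$.

**Proof.** Necessity follows from Theorem 5.1 and Proposition 5.2 with $\varphi(x)=\exp(-\|x\|^2)$. Sufficiency in (i) follows from Lemma 3.1 and Theorem 4.1.

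For (ii), divide step $n$ into $\lfloor q_n/2\rfloor$ steps with two observations each. The first carries the motion (1.1), and the others have the identity map and no drift. This inserts zeros in the sequence $\varepsilon_n$, which preserves slowness. Condition G4 for the new steps reads $\sum_n\lfloor q_n/2\rfloor R_{n+1}^{-k}=\infty$, so Theorem 4.1 applies. ∎

The first condition in (1.3) makes $(\log\gamma_n)$ slow. Under that condition, part (i) therefore describes all drift bounds that can be tracked, with no monotonicity or other regularity assumed of $\delta_n$.

**Example.** Let $\gamma_n=(1+1/n)^\lambda$ and $\delta_n=n^{-\mu}$, with $\lambda\ge0$ and $\mu>0$. Then G3 holds, and
$$R_n=n^\lambda\Big(1+\sum_{i<n}i^{-\mu}(i+1)^{-\lambda}\Big).$$
This has order $n^{\max(\lambda,1-\mu)}$ if $\lambda+\mu\ne1$, and order $n^\lambda\log n$ if $\lambda+\mu=1$. With a fixed number $q\ge2$ of observations per step, tracking is thus possible exactly when
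$$\lambda\le\frac1k\quad\text{and}\quad\mu\ge1-\frac1k,\qquad\text{with at least one inequality strict.}$$
For the linear trend $\gamma_n=1+1/n$, $\delta_n=0$, we have $R_n=n$. By part (ii), the exact requirement on the numbers $q_n\ge2$ is then $\sum q_nn^{-k}=\infty$.

Finally we show that the procedure of [16] has to be modified if (1.3) is to be weakened. Without noise, that procedure is
$$X_{n+1}=X_n^*-a_n\sum_{i=1}^k\frac{M_{n+1}(X_n^*+c_ne_i)-M_{n+1}(X_n^*-c_ne_i)}{2c_n}\,e_i,\qquad X_n^*=g_n(X_n). \tag{5.2}$$

**Proposition 5.4.** Let $R_n$ be unbounded and $g_n(x)=\gamma_nx$. Let $a_n>0$ be any sequence and $c_n>0$ any bounded sequence. There are an admissible trajectory and a smooth function $M$ with bounded gradient and Hessian such that $M_n(x)=M(x-\theta_n)$ satisfies (1.2), while (5.2) started at $X_1=0$ gives $\|X_n-\theta_n\|\to\infty$.

**Proof.** Put $\Gamma_n=\gamma_1\cdots\gamma_{n-1}$ and $T=1+\sup c_n$. The trajectory $\theta_n=(R_n+T\Gamma_n)e_1$ is admissible.

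Let $\psi$ be smooth, positive on $(-1,1)$ and zero elsewhere. Define
$$M(x)=f(\|x\|^2),\qquad f'(t)=\sum_{i\ge0}w_i\psi(t-i),\qquad0<w_i\le2^{-i}.$$
The gradient $D$ and the Hessian of $M$ are bounded, and (1.2) holds. At most two terms of the sum are nonzero at any point. Since $R_n\to\infty$, each $w_i$ affects $D$ on $\{\|x\|\ge R_{n+1}\}$ for only finitely many $n$. So the $w_i$ can be chosen so small that, for every $n$,
$$\sqrt k\,a_n\|D(x)\|\le2^{-n}\qquad\text{whenever }\|x\|\ge R_{n+1}.$$

We claim that $\|X_n\|\le(1-2^{1-n})\Gamma_n$. This is true for $n=1$. If it is true for $n$, every point of $B(X_n^*,c_n)$ is at distance at least $R_{n+1}$ from $\theta_{n+1}$. By the mean value theorem, the correction in (5.2) then has length at most $2^{-n}\le2^{-n}\Gamma_{n+1}$, which gives the claim for $n+1$. Hence $\|X_n-\theta_n\|\ge R_n\to\infty$. ∎
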